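# Short proofs are enough for the linear relaxation bounds on POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen and Parmentier introduced a mixed integer linear program for memoryless policies of partially observed Markov decision processes (POMDPs). They showed that its linear relaxation is the fully observed problem, that a strengthened relaxation still bounds the value of every history-dependent policy, and that in the discounted case this bound is nonincreasing in the horizon. We give a short, self-contained proof of these results in full generality. The variables that encode the policy are set to the unconditional law of the action, which turns the McCormick inequalities into the elementary bounds on the probability of an intersection. One factorization gives the valid inequalities, and one telescoping sum gives all the discounted statements.

## 1 Introduction

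A *partially observed Markov decision process* (POMDP) describes a decision maker who steers a system while seeing it only through noisy signals. The state space $\mathcal S$, observation space $\mathcal O$ and action space $\mathcal A$ are finite, and the initial state is drawn from a belief $\mathbf b$. At each time $t\ge0$, the state $S_t=s$ emits the observation $O_t=o$ with probability $p(o|s)$. The decision maker then picks an action $A_t=a$ and earns $r(s,a)$, and the next state is $\bar s$ with probability $p(\bar s|s,a)$.

Optimal policies are hard to compute even on a finite horizon (Papadimitriou and Tsitsiklis, 1987), so heuristic policies are judged against upper bounds. Cohen and Parmentier (2022) obtain such bounds by relaxing a mixed integer linear program (MILP). Their main results are their Theorem 4, for a finite horizon, and their Theorem 6, for the discounted infinite horizon. The formulation and the finite horizon result go back to Cohen and Parmentier (2018, 2020), and they present the discounted result as an extension of Bertsimas and Mišić (2016, Proposition 4). Parmentier et al. (2019) interpret such relaxations as giving extra information to the decision maker, an idea that also underlies the fast informed bound (Hauskrecht, 2000; Krale et al., 2025).

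We reprove both theorems. We keep Cohen and Parmentier's starting point, which is to insert the marginal probabilities of a policy into the relaxation, and simplify what follows in three ways.

1. They fill the policy variables with $\mathbb P(A_t=a\mid O_t=o)$ and estimate each McCormick inequality separately. We use $\mathbb P(A_t=a)$, and the three inequalities hold with no calculation.
2. They check the valid inequalities by summing over whole trajectories and simplifying ratios of such sums. We read them off a single product formula.
3. They use three separate arguments for the validity of the discounted bound, its monotonicity, and the constancy of the weaker bound. We write the objective as a constant minus a sum of nonnegative losses, which yields all three.

The tools are classical. The probability bounds are those of Boole and Fréchet (Fréchet, 1935). The telescoping sum is the one behind reward shaping (Ng et al., 1999) and the performance difference lemma (Kakade and Langford, 2002). Recovering a Markov policy from its marginals is standard (Puterman, 1994, Section 5.5). Our contribution is their use in this proof. The only result we import is that the Bellman equation of a finite discounted Markov decision process (MDP) has a solution.

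Section 2 defines the policies. Sections 3 and 4 state the finite horizon and discounted results. Appendix A contains the proofs.

## 2 Policies and value functions

**Policies.** Let $X_t=(S_i,O_i,A_i)_{i<t}$ be the complete past at time $t$. A *general policy* $\pi$ draws $A_t$ from a distribution $\pi_t(\cdot|X_t,S_t,O_t)$. For $t\geq1$, the law of the process thus satisfies

$$
\mathbb P_\pi(S_t=s,O_t=o,A_t=a\mid X_t)=p(s|S_{t-1},A_{t-1})\,p(o|s)\,\pi_t(a|X_t,s,o). \tag{1}
$$

For $t=0$, the first factor is replaced by $b(s)$. A general policy is

- *Markov* if $\pi_t$ reads only $S_t$;
- *history-dependent* if $\pi_t$ reads only observations and past actions;
- *memoryless* if $\pi_t$ reads only $O_t$.

Following Cohen and Parmentier, policies of the last two kinds choose $A_0$ without reading $O_0$. The proofs of the theorems do not depend on this convention.

**Values.** Given a horizon $T\in\mathbb Z_+$ and arbitrary rewards $r_0,\dots,r_T$, we denote by $w^T_{\rm ml}(\mathbf b)$, $w^T(\mathbf b)$ and $w^T_{\rm MDP}(\mathbf b)$ the maxima of $\mathbb E_\pi\sum_{t=0}^T r_t(S_t,A_t)$ over memoryless, history-dependent and Markov policies. The last problem is the *MDP approximation*. Given a discount factor $\gamma\in(0,1)$, let

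$$
v^\pi(\mathbf b)=\mathbb E_\pi\sum_{t=0}^\infty\gamma^t r(S_t,A_t),
$$

and let $v^*(\mathbf b)$ be its supremum over history-dependent policies.

**Bellman equation.** The discounted MDP value function $V=v_{\rm MDP}$ is the unique solution of

$$
V(s)=\max_a\Big(r(s,a)+\gamma\sum_{\bar s}p(\bar s|s,a)V(\bar s)\Big) \tag{2}
$$

(Puterman, 1994, Section 6.2).

**SMF policy.** At each time, the *short memory in the future* policy with horizon $T$ computes the current belief from $\mathbf b$ and the observed history. Starting from that belief, it maximizes $\mathbb E[\sum_{t=0}^T\gamma^tr(S_t,A_t)+\gamma^{T+1}V(S_{T+1})]$ over a first action and a memoryless continuation, and plays a maximizing first action. This is a history-dependent policy. We write $v_{{\rm SMF}(T)}(\mathbf b)$ for its discounted value.

## 3 Linear relaxations on a finite horizon

We recall the programs of Cohen and Parmentier (2022). All variables are nonnegative. Constraints range over all states, observations and actions, and over $0\le t\le T$ unless stated otherwise.

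### 3.1 The relaxation of the MILP

A *flow* is a vector $(\mu^t_s,\mu^t_{sa})$ such that

$$
\mu^0_s=b(s),\qquad \mu^t_s=\sum_a\mu^t_{sa},\qquad \mu^{t+1}_s=\sum_{s',a'}p(s|s',a')\,\mu^t_{s'a'}. \tag{3}
$$

Flows are the feasible solutions of the usual linear program for the MDP approximation (d'Epenoux, 1963), whose objective is

$$
J_T(\mu)=\sum_{t=0}^T\sum_{s,a}r_t(s,a)\,\mu^t_{sa}.
$$

The polytope $\mathcal P^T$ has additional variables $\mu^t_{soa}$ and $\delta^t_{a|o}$. It is defined by (3), by

$$
\mu^t_{sa}=\sum_o\mu^t_{soa},\qquad \sum_a\delta^t_{a|o}=1,\qquad \delta^0_{a|o}=\delta^0_{a|o'}, \tag{4}
$$

and by the inequalities of McCormick (1976),

$$
p(o|s)\mu^t_s+\delta^t_{a|o}-1\ \le\ \mu^t_{soa}\ \le\ \min\big\{p(o|s)\mu^t_s,\ \delta^t_{a|o}\big\}. \tag{5}
$$

The MILP maximizes $J_T$ over the points of $\mathcal P^T$ with binary $\delta$. The value of its linear relaxation is $z^T_{\rm R}(\mathbf b)=\max_{\mathcal P^T}J_T$.

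### 3.2 The relaxation with valid inequalities

Let $p(s|s',a',o)$ be the constants given by Bayes' rule,

$$
p(s|s',a')\,p(o|s)=p(s|s',a',o)\sum_{\bar s}p(\bar s|s',a')\,p(o|\bar s). \tag{6}
$$

When the sum vanishes they are arbitrary, and (6) still holds. The polytope $\mathcal P^T_{\rm c}$ is obtained from $\mathcal P^T$ by adding, for $1\le t\le T$, variables $\mu^t_{s'a'soa}$ and the constraints

$$
\sum_{s',a'}\mu^t_{s'a'soa}=\mu^t_{soa}, \tag{7a}
$$

$$
\sum_a\mu^t_{s'a'soa}=p(s|s',a')\,p(o|s)\,\mu^{t-1}_{s'a'}, \tag{7b}
$$

$$
\mu^t_{s'a'soa}=p(s|s',a',o)\sum_{\bar s}\mu^t_{s'a'\bar soa}. \tag{7c}
$$

We set $z^T_{\rm R_c}(\mathbf b)=\max_{\mathcal P^T_{\rm c}}J_T$.

### 3.3 Bounds on the history-dependent value

The *moments* $\mu^\pi$ of a general policy $\pi$ are the probabilities that the indices of the variables suggest:

$$
\begin{aligned}
\mu^t_s&=\mathbb P_\pi(S_t=s),\\
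\mu^t_{sa}&=\mathbb P_\pi(S_t=s,A_t=a),\\
\mu^t_{soa}&=\mathbb P_\pi(S_t=s,O_t=o,A_t=a),\\
\mu^t_{s'a'soa}&=\mathbb P_\pi(S_{t-1}=s',A_{t-1}=a',S_t=s,O_t=o,A_t=a).
\end{aligned}
$$

In each program we keep only the moments that appear as variables. Note that $J_T(\mu^\pi)$ is the expected reward of $\pi$.

**Lemma 1.** *Let $\pi$ be a general policy, and set $\delta^t_{a|o}=\mathbb P_\pi(A_t=a)$ for every $o$. Then, for every $T$:*

*(i) $(\mu^\pi,\delta)\in\mathcal P^T$;*

*(ii) if $\pi$ is history-dependent, $(\mu^\pi,\delta)\in\mathcal P^T_{\rm c}$.*

The vector $\delta$ does not describe $\pi$. It does not have to, since it is absent from the objective.

**Theorem 2** (Cohen and Parmentier, 2022, Theorem 4). *For every belief $\mathbf b$ and every $T\in\mathbb Z_+$, the linear relaxation is equivalent to the MDP approximation. More precisely, the following sets of vectors $(\mu^t_s,\mu^t_{sa})$ coincide: the projection of $\mathcal P^T$, the set of flows, and the set of moments of Markov policies. Moreover,*

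$$
w^T_{\rm ml}(\mathbf b)\le w^T(\mathbf b)\le z^T_{\rm R_c}(\mathbf b)\le z^T_{\rm R}(\mathbf b)=w^T_{\rm MDP}(\mathbf b). \tag{8}
$$

## 4 Linear relaxations on a discounted infinite horizon

Cohen and Parmentier use the same polytopes with the rewards $\tilde r_t=\gamma^tr$ for $t<T$ and

$$
\tilde r_T(s,a)=\gamma^Tr(s,a)+\gamma^{T+1}\sum_{\bar s}p(\bar s|s,a)V(\bar s).
$$

By (3), the objective becomes

$$
\tilde J_T(\mu)=\sum_{t=0}^T\gamma^t\sum_{s,a}r(s,a)\,\mu^t_{sa}+\gamma^{T+1}\sum_sV(s)\,\mu^{T+1}_s. \tag{9}
$$

Let $\tilde z^T_{\rm R}(\mathbf b)$ and $\tilde z^T_{\rm R_c}(\mathbf b)$ be its maxima over $\mathcal P^T$ and $\mathcal P^T_{\rm c}$. Define the *loss* of action $a$ in state $s$ by

$$
g(s,a)=V(s)-r(s,a)-\gamma\sum_{\bar s}p(\bar s|s,a)V(\bar s).
$$

Equation (2) says exactly that $g\ge0$ and that every state has an action of zero loss.

**Lemma 3.** *Every flow of horizon $T$ satisfies*

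$$
\tilde J_T(\mu)=\sum_sb(s)V(s)-\sum_{t=0}^T\gamma^t\sum_{s,a}g(s,a)\,\mu^t_{sa}. \tag{10}
$$

**Theorem 4** (Cohen and Parmentier, 2022, Theorem 6). *For every belief $\mathbf b$ and all $T,T'\in\mathbb Z_+$,*

$$
v_{{\rm SMF}(T)}(\mathbf b)\le v^*(\mathbf b)\le\tilde z^{T'}_{\rm R_c}(\mathbf b)\le\tilde z^{T'}_{\rm R}(\mathbf b), \tag{11}
$$

$$
\tilde z^{T+1}_{\rm R_c}(\mathbf b)\le\tilde z^T_{\rm R_c}(\mathbf b), \tag{12}
$$

$$
\tilde z^T_{\rm R}(\mathbf b)=\tilde z^0_{\rm R}(\mathbf b)=\sum_sb(s)V(s). \tag{13}
$$

## Appendix A Proofs of the upper bounds

### A.1 Proofs of Section 3

*Proof of Lemma 1.* (i) Constraints (3) and the first constraint in (4) are the law of total probability. The other two constraints in (4) hold because $\delta^t_{\cdot|o}$ is a distribution that does not depend on $o$. Let $E=\{S_t=s,O_t=o\}$ and $F=\{A_t=a\}$. Since $\mathbb P_\pi(E)=p(o|s)\mu^t_s$, constraint (5) reads

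$$
\mathbb P_\pi(E)+\mathbb P_\pi(F)-1\le\mathbb P_\pi(E\cap F)\le\min\{\mathbb P_\pi(E),\mathbb P_\pi(F)\},
$$

which holds for any two events.

(ii) Fix $t\ge1$. The policy does not read the current state, so the last factor of (1) can be written $\pi_t(a|X_t,o)$. Multiplying (1) by the indicator of $\{S_{t-1}=s',A_{t-1}=a'\}$ and taking expectations gives

$$
\mu^t_{s'a'soa}=p(s|s',a')\,p(o|s)\,\lambda_{s'a'oa},
\qquad
\lambda_{s'a'oa}:=\mathbb E_\pi\big[\mathbf 1_{\{S_{t-1}=s',A_{t-1}=a'\}}\,\pi_t(a|X_t,o)\big].
$$

Constraint (7a) is the law of total probability. Constraint (7b) holds because $\sum_a\lambda_{s'a'oa}=\mu^{t-1}_{s'a'}$. Since $\lambda_{s'a'oa}$ does not depend on $s$, constraint (7c) is (6) multiplied by $\lambda_{s'a'oa}$. ∎

*Proof of Theorem 2.* Every point of $\mathcal P^T$ projects to a flow, by definition. Given a flow, choose distributions $\pi_t(\cdot|s)$ with $\mu^t_{sa}=\pi_t(a|s)\mu^t_s$, which the second equation of (3) allows. The moments of this Markov policy equal the flow, by induction on $t$ using (3). Finally, the moments of any Markov policy lie in the projection of $\mathcal P^T$, by Lemma 1(i). The three sets therefore coincide, and $z^T_{\rm R}(\mathbf b)=w^T_{\rm MDP}(\mathbf b)$.

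The three inequalities of (8) hold, in order, because memoryless policies are history-dependent, by Lemma 1(ii), and because $\mathcal P^T_{\rm c}$ includes the constraints of $\mathcal P^T$. ∎

*Remark.* The choice of $\delta$ also closes a small gap in the arXiv version of the original proof. There $\delta^0_{a|o}=\mathbb P(A_0=a\mid O_0=o)$, which can violate the last constraint in (4) for a Markov policy. For example, take two equally likely states and $A_0=O_0=S_0$.

### A.2 Proofs of Section 4

*Proof of Lemma 3.* Let $u_t=\sum_sV(s)\mu^t_s$. The definition of $g$ and (3) give

$$
\sum_{s,a}r(s,a)\,\mu^t_{sa}=u_t-\gamma u_{t+1}-\sum_{s,a}g(s,a)\,\mu^t_{sa}.
$$

Substitute this in (9). The terms in $u$ telescope to $u_0=\sum_sb(s)V(s)$. ∎

*Proof of Theorem 4.* For (11), the first inequality holds because the SMF policy is history-dependent, and the last because $\mathcal P^{T'}_{\rm c}$ includes the constraints of $\mathcal P^{T'}$. For the middle one, let $\pi$ be history-dependent. The sequence $\tilde J_n(\mu^\pi)$ is nonincreasing in $n$ by (10), and it tends to $v^\pi(\mathbf b)$ by (9). Together with Lemma 1(ii), this gives

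$$
v^\pi(\mathbf b)\le\tilde J_{T'}(\mu^\pi)\le\tilde z^{T'}_{\rm R_c}(\mathbf b).
$$

Now take the supremum over $\pi$.

For (12), deleting the last period from a point of $\mathcal P^{T+1}_{\rm c}$ leaves a point of $\mathcal P^T_{\rm c}$. This removes one nonnegative loss from (10), so the objective does not decrease.

For (13), identity (10) bounds $\tilde J_T$ by $\sum_sb(s)V(s)$ on $\mathcal P^T$, for every $T$. A Markov policy that always plays an action of zero loss attains this bound, and its moments are feasible by Lemma 1(i). ∎
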